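\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[ruled, linesnumbered]{algorithm2e}

\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\title{A Short Proof of the VC-Dimension Bound for Unweighted Fractional Batched Set Cover}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for Fractional Batched Set Cover}
\institute{}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Mart\'{i}nez Mori and Samaranayake on unweighted fractional set cover with $m \geq 2^z$ sets, when the elements arrive in batches of VC-dimension at least $z$. The theorem says that no algorithm has competitive ratio below the harmonic number $H_{m-2^z+1}$, and that for each fixed $z$ this is tight up to a constant factor. We obtain the lower bound by adding one fixed shattered set to every request of the classical online adversary. Tightness holds even up to the additive term $1+z\ln 2$. It follows from a known rescaling rule, which we analyze with the inequality $1-s \leq \ln(1/s)$. Our lower bound argument also shows that the constant factor cannot be independent of $z$. On instances that a single set covers, the best ratio is exactly $H_{m-2^z+1}$.
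\end{abstract}

\section{Introduction}
\subsection{Background}
Let $\mathcal{S}=\{S_1,\cdots,S_m\}$ be a family of sets over a ground set $X$. In the \textit{fractional online set cover problem}, an algorithm keeps a weight on each set and may never decrease it. Whenever an element of $X$ is revealed, the sets containing it must be brought to total weight at least one. We consider only the unweighted problem, in which the cost is the sum of the weights. We write $H_r = 1+\frac12+\cdots+\frac1r$.

Alon et al. \cite{alon2009online} introduced online set cover. In \cite{alon2006general}, they obtained $O(\log m)$-competitive fractional solutions to covering problems by multiplicative updates and a logarithmic potential. Buchbinder and Naor \cite{buchbinder2009design} gave primal-dual algorithms and a matching harmonic lower bound. Buchbinder et al. \cite{buchbinder2019servers} later analyzed the update as an entropic projection, and bounded its cost by one plus $\ln m$ times the integral optimum. More recently, Kesselheim et al. \cite{kesselheim2026online} derived logarithmic bounds from the minimax theorem and Doob's inequality.

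Mart\'{i}nez Mori and Samaranayake \cite{mori2018batched} proposed the \textit{batched set cover problem}, where several elements are revealed at once. They studied adversaries whose batches must have Vapnik--Chervonenkis (VC) dimension at least a given $z$. Their main result has two parts: \textit{i}) a lower bound of $H_{m-2^z+1}$ on the competitive ratio \cite[Lemma 6]{mori2018batched}, and \textit{ii}) an upper bound of $O(H_{m-2^z+1})$ for the given $z$ \cite[Lemma 7]{mori2018batched}. For \textit{i}), they redo the online lower bound while moving a shattered configuration along the sets. For \textit{ii}), they argue by strong induction over the ways in which an adversary may deviate from that strategy.

\subsection{Contributions}
We prove both parts directly. Let $m \geq 2^z$ and $N=m-2^z+1$, and let $\rho(m,z)$ be the best competitive ratio against such adversaries. We show that
\begin{equation}
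\label{eq: main}
\max\left\{H_N,\ \tfrac12 H_m\right\} \;\leq\; \rho(m,z) \;\leq\; 1+\ln m \;\leq\; H_N+1+z\ln 2 .
\end{equation}
The lower bounds hold for randomized algorithms against an oblivious adversary, and the upper bound is achieved deterministically.

The simplification comes from separating the VC-dimension from the game. The shattered set can be chosen once and added to every request. This reduces the lower bound to the online one. For tightness, no adversary needs to be examined, because $m \leq 2^z N$ and so an online guarantee already suffices.

The online ingredients are not new, although we prove them in full. The adversary of Lemma~\ref{lemma: online lower} is the classical one \cite{buchbinder2009design}, in the form used in \cite[Lemma 1]{mori2018batched}. The algorithm and potential of Lemma~\ref{lemma: online upper} are those of \cite[Section 2]{buchbinder2019servers}, and they go back to \cite{alon2006general,alon2009online}. The analysis in \cite{buchbinder2019servers} uses the optimality conditions of a convex program and the Pythagorean inequality for Bregman divergences. We write the update in closed form, after which $1-s\leq\ln(1/s)$ replaces both. Our proof of \eqref{eq: main} thus needs no dual program, convex optimization, or continuous process.

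The bound $\frac12 H_m$ comes from the same argument as the bound $H_N$, and we have not seen it stated before. It determines the sense in which the theorem of \cite{mori2018batched} is tight. At $m=2^z$ we have $H_N=1$ but $\rho(m,z)\geq \frac12 z\ln 2$, so the constant in $O(H_N)$ must depend on $z$. Furthermore, although \cite[Lemma 7]{mori2018batched} is stated with $O(\cdot)$, its proof aims at the equality $\rho(m,z)=H_N$. That equality is false in general\footnote{The argument in \cite{mori2018batched} lets the algorithm make favorable choices with non-zero probability, which does not bound its expected cost.}, since $\rho(4,2)\geq \frac12H_4=\frac{25}{24}>H_1$. We prove that the best ratio is exactly $H_N$ on instances that a single set covers, which include the hard instances of \cite{mori2018batched}. We do not determine for which pairs $(m,z)$ it is exactly $H_N$ on all instances.

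\subsection{Organization}
Section~\ref{sec: Preliminaries} fixes the model. Section~\ref{sec: Online} proves the two online bounds, and Section~\ref{sec: Batched} deduces \eqref{eq: main} from them. Section~\ref{sec: Algorithms}, which is not needed for \eqref{eq: main}, treats the instances that a single set covers.

\section{Preliminaries}
\label{sec: Preliminaries}

For $\sigma\in X$, let $J(\sigma)=\{j : \sigma\in S_j\}$. An \textit{instance} is a finite, non-empty sequence $\beta_1,\beta_2,\cdots$ of finite, non-empty batches of elements. Each element $\sigma$ is revealed together with $J(\sigma)$, which may be any non-empty subset of $\{1,\cdots,m\}$. The online problem is the case of singleton batches.

An algorithm knows $m$ and starts with $x_1=\cdots=x_m=0$. It may only increase these weights, and after each batch it must satisfy the constraints of \ref{lp: covering} revealed so far. Its cost is the final value of $\sum_j x_j$.
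\begin{equation}
\tag{LP 1}
\label{lp: covering}
\begin{aligned}
\text{minimize} \quad & \sum_{j=1}^m x_j \\
\text{s.t.} \quad & \sum_{j\in J(\sigma)} x_j \geq 1, && \sigma\in\beta_1\cup\beta_2\cup\cdots \\
& x_j\geq 0, && j=1,\cdots,m
\end{aligned}
\end{equation}
We denote the optimal value of \ref{lp: covering} by $\OPT$\footnote{Our results also hold for the integral optimum. The lower bounds exhibit integral covers, and the upper bounds only become weaker.}. Note that $\OPT\geq1$. Equality holds exactly when one set contains all the revealed elements, since a feasible solution of cost one is supported inside every $J(\sigma)$.

\begin{definition}[Competitive Ratio]
An algorithm is $c$-competitive on a class of instances if its expected cost is at most $c\cdot\OPT$ on each of them. The adversary is oblivious: the instance may depend on the algorithm, but not on the outcome of its random choices.
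\end{definition}

\begin{definition}[VC-dimension \cite{vapnik1971uniform}]
A set $Z\subseteq X$ is shattered if each subset of $Z$ equals $S_j\cap Z$ for some $j$. The VC-dimension of a batch is the largest size of a shattered subset of it.
\end{definition}

We call an instance \textit{$z$-restricted} if all its batches have VC-dimension at least $z\in\mathbb{N}^0$. Shattering $z$ elements takes $2^z$ sets, so we assume throughout that $m\geq2^z$, and we put $N=m-2^z+1$. Finally, $\rho(m,z)$ is the infimum of all $c$ for which some algorithm, possibly randomized, is $c$-competitive on $z$-restricted instances with $m$ sets.

\section{Fractional Online Set Cover}
\label{sec: Online}

\begin{lemma}[After Buchbinder and Naor \cite{buchbinder2009design}]
\label{lemma: online lower}
Let $1\leq r\leq m$. For every online algorithm, possibly randomized, there is an instance on which its expected cost is at least $H_r$ and whose elements all lie in a single set $S_j$ with $j\leq r$.
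\end{lemma}
\begin{proof}
Start with $L=\{1,\cdots,r\}$ and repeat the following until $L$ is empty. Reveal an element $\sigma$ with $J(\sigma)=L$. Once the algorithm has covered it, some $j\in L$ has $\mathbb{E}[x_j]\geq 1/|L|$. Remove this $j$ from $L$.

These choices depend only on expectations, so the sequence can be fixed in advance. Weights never decrease, so the expected cost is at least $\frac1r+\frac1{r-1}+\cdots+1$. The set whose index is removed last contains every element. \qed
\end{proof}

For the upper bound, Algorithm~\ref{algo: rescaling} scales up each violated constraint until it holds with equality.

\begin{algorithm}[ht]
\SetAlgoLined
$x_j\gets 1/m$ for $j=1,\cdots,m$\;
\For{each arriving element $\sigma$}{
    $s\gets\sum_{j\in J(\sigma)}x_j$\;
    \lIf{$s<1$}{$x_j\gets x_j/s$ for all $j\in J(\sigma)$}
}
\caption{Rescaling.}
\label{algo: rescaling}
\end{algorithm}

\begin{lemma}[After Buchbinder et al. \cite{buchbinder2019servers}]
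\label{lemma: online upper}
Algorithm~\ref{algo: rescaling} has cost at most $1+\OPT\cdot\ln m$, and so it is $(1+\ln m)$-competitive.
\end{lemma}
\begin{proof}
In an update we have $0<s<1$, and the affected weights rise to a total of exactly one. Hence the algorithm is feasible, and $0<x_j\leq1$ at all times. Let $x^*$ be an optimal solution of \ref{lp: covering} for the whole instance, and consider
\begin{align*}
\Phi=\sum_{j=1}^m x_j+\sum_{j=1}^m x_j^*\ln\frac1{x_j}.
\end{align*}
An update raises the first sum by $1-s$ and lowers the second by
\begin{align*}
\sum_{j\in J(\sigma)}x_j^*\ln\frac1s\;\geq\;\ln\frac1s\;\geq\;1-s.
\end{align*}
Thus $\Phi$ never exceeds its initial value $1+\OPT\cdot\ln m$. The second sum is non-negative, so the cost is at most $\Phi$. The ratio follows from $\OPT\geq1$. \qed
\end{proof}

\section{Fractional Batched Set Cover}
\label{sec: Batched}

\subsection{General Case}
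An online algorithm can serve a batch by taking its elements in any order, as noted in \cite{bhawalkar2014online,mori2018batched}. This does not change \ref{lp: covering}. We run Algorithm~\ref{algo: rescaling} on batches in this way, so Lemma~\ref{lemma: online upper} holds for every batched instance.

\subsection{Restricted Adversary}
In the other direction, one fixed shattered set turns any online instance into a $z$-restricted one.

\begin{lemma}
\label{lemma: restricted lower}
For every batched algorithm, possibly randomized, there are \textit{i}) a $z$-restricted instance with $\OPT=1$ on which its expected cost is at least $H_N$, and \textit{ii}) a $z$-restricted instance with $\OPT\leq2$ on which its expected cost is at least $H_m$.
\end{lemma}
\begin{proof}
Take a set $Z$ of $z$ elements. Let $S_1,\cdots,S_N$ contain $Z$, and let the other $2^z-1$ sets meet $Z$ in its $2^z-1$ proper subsets, one each. Then $Z$ is shattered, so every batch of the form $\{\sigma\}\cup Z$ has VC-dimension at least $z$\footnote{If batches are required to be disjoint, use a fresh copy of $Z$ in each. The set system may also be announced in advance: let $X$ have $m(z+1)$ elements of each non-empty membership pattern.}.

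The batched algorithm becomes an online algorithm of the same cost if we hand it $\{\sigma\}\cup Z$ whenever $\sigma$ arrives. Apply Lemma~\ref{lemma: online lower} to this online algorithm, and let $S_j$ be the set that the lemma provides. With $r=N$, the set $S_j$ also contains $Z$, which gives \textit{i}). With $r=m$, the sets $S_j$ and $S_1$ together cover all the batches, which gives \textit{ii}). \qed
\end{proof}

We now obtain the main result of \cite{mori2018batched}, with explicit constants.

\begin{theorem}
\label{theorem: main}
Let $z\in\mathbb{N}^0$, $m\geq2^z$, and $N=m-2^z+1$. For the unweighted fractional batched set cover problem on $z$-restricted instances,
\begin{align*}
\max\left\{H_N,\ \tfrac12H_m\right\}\;\leq\;\rho(m,z)\;\leq\;1+\ln m\;\leq\;H_N+1+z\ln2,
\end{align*}
and the ratio $1+\ln m$ is achieved by a deterministic algorithm. In particular, $\rho(m,z)=\Theta(H_{m-2^z+1})$ for each fixed $z$.
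\end{theorem}
\begin{proof}
The first inequality is Lemma~\ref{lemma: restricted lower}, and the second is Lemma~\ref{lemma: online upper}. The third follows from $m=N+(2^z-1)\leq2^zN$ and $\ln N\leq H_N$. \qed
\end{proof}

Note that nothing is lost if $z$ is allowed to grow with $m$. If $m\geq2^{z+1}$, then $m<2N$, and so $H_N\leq\rho(m,z)<H_N+2$ regardless of $z$. For every $m \geq 2^z$ we have $1+\ln m\leq2H_m\leq4\rho(m,z)$. Hence, on any range of pairs $(m,z)$ where some algorithm is $O(H_N)$-competitive with a uniform constant, Algorithm~\ref{algo: rescaling} is too.

\section{Batched Algorithms}
\label{sec: Algorithms}

When $\OPT=1$, an algorithm that looks at whole batches meets the lower bound exactly. Algorithm~\ref{algo: survivors} spreads one unit of weight evenly over the sets that contain everything seen so far. It is the fractional form of a rule of Korman \cite{korman2004use}, described in \cite[Section 2]{doronarad2026tight}, which buys a uniformly random such set.

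\begin{algorithm}[ht]
\SetAlgoLined
$L\gets\{1,\cdots,m\}$\;
\For{each arriving batch $\beta_k$}{
    $L\gets\{j\in L:\beta_k\subseteq S_j\}$\;
    $x_j\gets1/|L|$ for all $j\in L$\;
}
\caption{Uniform weights on the surviving sets.}
\label{algo: survivors}
\end{algorithm}

\begin{lemma}
\label{lemma: exact}
On $z$-restricted instances with $\OPT=1$, Algorithm~\ref{algo: survivors} has cost at most $H_N$. The best competitive ratio on these instances is exactly $H_N$.
\end{lemma}
\begin{proof}
Since $\OPT=1$, the set $L$ is never empty, and its weights cover every revealed element. Since $L$ only shrinks, no weight decreases.

The first batch contains a shattered set with at least $2^z-1$ proper subsets. Each of these is cut out by a different $S_j$, and no such $S_j$ contains the batch. So at most $N$ indices survive the first batch, and only they ever receive weight. List them from the longest-surviving to the shortest-surviving, breaking ties arbitrarily. While the $i$th index is in $L$, so are all those before it, and thus its weight never exceeds $1/i$. The cost is therefore at most $H_N$. Part \textit{i}) of Lemma~\ref{lemma: restricted lower} gives the matching lower bound. \qed
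\end{proof}

A single algorithm can be exactly optimal on these instances and competitive on all others. Follow Algorithm~\ref{algo: survivors} until a batch empties $L$. By Lemma~\ref{lemma: exact}, the weights bought before that batch cost at most $H_N$. From then on, output their coordinatewise maximum with the weights of Algorithm~\ref{algo: rescaling}, simulated from the start of the instance. On $z$-restricted instances, the ratio is at most $H_N$ when $\OPT=1$, and at most $2H_N+1+z\ln2$ otherwise.

\end{document}
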